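# Predict-then-Optimize with Gaussian β-Mixing Costs: Minimax Risk and the Price of Fixed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In predict-then-optimize, a forecast of an unknown cost vector is passed to a linear optimization problem. Liu, Xu, He and Fang [1] bound the excess decision risk of fixed-memory SPO+ autoregression on β-mixing data, assuming that the model contains the optimal predictor. They leave open how to use the whole history.

We determine the optimal rate against the full-history optimal decision for centered stationary Gaussian costs in a fixed dimension $d\ge2$. We assume bounded variance, nonsingular innovations, and mixing coefficients below a known profile $b$. The spectral density may vanish. Let $k_n=\max\{k:k\le\sqrt n\,b(k)\}$. On every compact convex feasible region with more than one point, the minimax excess risk has order $\sqrt{k_n/n}$. It has order $k_n/n$ when the covariance of the conditional mean is bounded below by a small constant.

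Fixed-memory SPO+ can miss these rates polynomially. We give a process in a class with minimax rate $1/n$ on which its expected excess population risk is $\Omega(n^{-1/2})$ for every deterministic lag up to $n/2$.

## 1 Introduction

Many decisions must be made before their costs are known, and a forecast should then be judged by the decision it produces. For linear objectives, Elmachtoub and Grigas [2] formalized this with the SPO loss and its convex surrogate SPO+. For independent data, Liu and Grigas [3] proved risk bounds for SPO+, and Hu, Kallus and Mao [4] proved fast rates for plug-in decisions under a margin condition.

Liu et al. [1] study costs that form a stationary β-mixing sequence, and fit an autoregression of fixed lag with SPO+. Using Yu's blocking method [5], they state Gaussian excess risk bounds of order $m^{-1/4}$ on polyhedra and $m^{-1/2}$ on strongly convex level sets. Here $m$ is the number of nearly independent blocks. These bounds assume that the fixed-memory model contains the optimal predictor. Yet their decision problem conditions on all past costs, and mixing does not imply finite memory. We ask what mixing alone guarantees, and whether their method achieves it.

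Existing results need other assumptions. Ziemann et al. [6] avoid the loss of sample size from blocking, for the square loss relative to a given hypothesis class. Wang, Loke and Zuo [7] study decisions under an invertible parametric VARMA model. Goldenshluger and Zeevi [8] obtain prediction rates for infinite-order autoregressions with spectral density bounded away from zero. Ibragimov and Solev [9] find finite-memory errors for scalar spectral densities with zeros of a prescribed form. Sharan et al. [10] and Han, Jiang and Wu [11] control memory through mutual information. For a β-mixing Gaussian process, however, the spectral density can vanish and the information between past and future can be infinite.

For the Gaussian classes defined in Section 2, our contributions are as follows.

- We prove matching upper and lower bounds on the minimax excess SPO risk for every mixing profile, with no logarithmic gap. For $\beta(k)\le k^{-s}$, the optimal rates are $(mn)^{-1/4}$ and $(mn)^{-1/2}$, with $m$ as in [1]. Which rate applies depends on the predictable part of the costs, whatever the shape of the feasible region.
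- We construct a process with $\beta(2)=0$ on which fixed-memory SPO+ has expected excess population risk $\Omega(n^{-1/2})$ for every deterministic lag $l\le n/2$. Our rule achieves $O(1/n)$.
- We prove that one small mixing coefficient forces the squared error of truncating the past at lag $l$ to be $O(1/l)$, even with spectral zeros.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the results, Section 5 evaluates the rates, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $y_{s:t}$ for the stacked vector $(y_s,\dots,y_t)$. The norm $\|\cdot\|$ is Euclidean or operator norm, and $\|\cdot\|_F$ is Frobenius or Hilbert–Schmidt norm. The density of $\mathcal N(0,G)$ is $p_G$. Constants $C,c>0$ may change from line to line and are absolute unless stated otherwise.

## 2 Preliminaries and Problem Formulation

### 2.1 The SPO Framework

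Let $d\ge2$, and let $S\subset\mathbb R^d$ be compact and convex with diameter $D>0$. Fix a measurable oracle $w^*(y)\in\arg\min_{w\in S}y^\top w$. The losses of [2] are
$$\ell_{\rm SPO}(\hat y,y)=y^\top\big(w^*(\hat y)-w^*(y)\big),\qquad \ell_{\rm SPO+}(\hat y,y)=\max_{w\in S}\,(y-2\hat y)^\top\big(w-w^*(y)\big).$$
Optimality of $w^*(\mu+\Delta)$ gives
$$\ell_{\rm SPO}(\mu+\Delta,\mu)\le\Delta^\top\big(w^*(\mu)-w^*(\mu+\Delta)\big)\le D\|\Delta\|.\tag{1}$$

### 2.2 Stationary Gaussian β-Mixing Processes

Throughout, $(y_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian process in $\mathbb R^d$. Put
$$\Sigma_0=\operatorname{Cov}(y_0),\qquad\Sigma_l=\operatorname{Cov}(y_0\mid y_{-l:-1}),\qquad\Sigma_\infty=\lim_{l\to\infty}\Sigma_l.$$
The coefficient $\beta(k)$ is the total variation distance between the joint law of $(y_t)_{t\le0}$ and $(y_t)_{t\ge k}$ and the product of their laws.

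**Assumption 1.** $\Sigma_0\preceq I$ and $\Sigma_\infty\succ0$.

No quantitative lower bound on $\Sigma_\infty$ is imposed.

**Definition 1.** A *profile* is a nonincreasing sequence $b(k)\ge0$ with $b(1)=1$, $b(2)>0$ and $b(k)\to0$. The class $\mathcal P(b)$ consists of the processes satisfying Assumption 1 and $\beta(k)\le b(k)$ for all $k$. The subclass $\mathcal P_\kappa(b)$ also requires $\Sigma_0-\Sigma_\infty\succeq\kappa I$. Define
$$k_n=\max\{k\ge1:k\le\sqrt n\,b(k)\}.$$

The matrix $\Sigma_0-\Sigma_\infty$ is the covariance of the conditional mean. Since $b(k)\to0$, we have $k_n=o(\sqrt n)$.

For a set of times $A$, let $P_A$ be the orthogonal projection in $L^2$ onto the closed span of the coordinates of $y_t$, $t\in A$. Set
$$\chi(k)=\|P_{\le0}P_{\ge k}\|_F.$$
Thus $\chi(k)^2$ is the sum of the squared canonical correlations across a gap of length $k$. Its connection with β-mixing is classical; see [12].

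We use the following form of this connection. By [13, Theorem 1.1], for positive definite $A,B$, the total variation distance between $p_A$ and $p_B$ lies between $1/100$ and $3/2$ times $\min\{1,\|A^{-1/2}BA^{-1/2}-I\|_F\}$. Applying this to finite pieces of the past and future, and taking suprema, gives
$$\beta(k)\le3\chi(k),\qquad\text{and}\qquad\chi(k)\le100\beta(k)\ \text{ whenever }\beta(k)<1/100.\tag{2}$$

### 2.3 Problem Formulation

A rule sees a training trajectory $y_{1:n}$ and a current history $y'_{1:n}$. It chooses $\hat w\in S$ and pays $\hat w^\top y'_{n+1}$. We consider two protocols.

- In the *population protocol*, $y'$ is an independent copy of $y$. This corresponds to the risk in the theorems of [1].
- In the *single-trajectory protocol*, $y'=y$. This corresponds to Problem 2 of [1].

Let $\mu=\mathbb E[y'_{n+1}\mid y'_t,\ t\le n]$. The excess SPO risk over the full-history optimal decision is
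$$\mathcal E_n(\hat w;\mathbb P)=\mathbb E\big[(\hat w-w^*(\mu))^\top y'_{n+1}\big]=\mathbb E\big[\mu^\top(\hat w-w^*(\mu))\big].$$

## 3 Proposed Algorithm

**Long Memory with Few Parameters.** An autoregression spends $d^2$ parameters on each lag. We instead fit a banded covariance matrix to a long window. Its inverse need not be banded, so the forecast uses the whole window.

Let $V_{N,k}$ be the space of symmetric block-Toeplitz $dN\times dN$ matrices whose $d\times d$ blocks vanish at lags $2k$ and above. Its dimension is at most $2kd^2$. On positive definite matrices,
$$\rho(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$$
is a metric invariant under congruence [14, Chapter 6]. For $G\succ0$ and $j<N$, let $F_j(G)$ be the coefficient matrix for regressing block $j+1$ on blocks $1,\dots,j$ under $\mathcal N(0,G)$.

**Algorithm 1.**

1. Set $k=k_n+1$, $\nu=10^8d^2k$ and $N=\lfloor n/(2\nu+1)\rfloor$.
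2. Form the blocks $Y_i=y_{2(i-1)N+1:(2i-1)N}$ for $i=1,\dots,\nu$.
3. Fix a maximal set $\mathcal G$ of positive definite matrices in $V_{N,k}$ with pairwise $\rho$-distances at least $1/8$. Choose $\hat\Gamma\in\arg\max_{G\in\mathcal G}\prod_ip_G(Y_i)$.
4. Let $\hat y$ be the average of $F_j(\hat\Gamma)\,y'_{n-j+1:n}$ over the integers $N/2\le j<N$. Return $\hat w=w^*(\hat y)$.

Step 3 follows the local-entropy method of Le Cam and Birgé [15]. Averaging over window lengths is the device used in [11].

## 4 Risk Bounds and Calibration Results

### 4.1 Minimax Risk for Dependent Data

**Theorem 1 (Lower bound).** Let $b$ be a profile and $0<\kappa\le1/25$. There is $c=c(d)>0$ such that, for $n\ge n_0(d,b)$ and in either protocol, every rule $\hat w$ satisfies
$$\sup_{\mathbb P\in\mathcal P(b)}\mathcal E_n(\hat w;\mathbb P)\ge cD\sqrt{\frac{k_n}n},\qquad\sup_{\mathbb P\in\mathcal P_\kappa(b)}\mathcal E_n(\hat w;\mathbb P)\ge cD\,\frac{k_n}n.$$

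**Theorem 2 (Upper bound).** Let $b$ be a profile. There is $C=C(d,b)$ such that, for $n\ge n_0(d,b)$, every $\mathbb P\in\mathcal P(b)$ and either protocol, Algorithm 1 satisfies
$$\mathbb E\|\hat y-\mu\|^2\le C\,\frac{k_n}n,\qquad\mathcal E_n(\hat w;\mathbb P)\le CD\sqrt{\frac{k_n}n}.$$
If also $\mathbb P\in\mathcal P_\kappa(b)$ with $\kappa>0$, and $n\ge n_0(d,b,\kappa)$, then
$$\mathcal E_n(\hat w;\mathbb P)\le\frac{CD}{\sqrt\kappa}\,\frac{k_n}n.$$

By (1), these theorems also show that the minimax mean squared error for estimating $\mu$ over $\mathcal P(b)$ has order $k_n/n$.

### 4.2 The Price of Fixed Memory

The method of [1] predicts $y_t$ by $\sum_{i=1}^lM_iy_{t-i}$. It chooses the matrices $M_i$ to minimize the total SPO+ loss over $t=l+1,\dots,n$.

**Theorem 3 (Fixed-memory SPO+).** Let $S=[-1,1]^2$ and $y_t=(\varepsilon_t-\varepsilon_{t-1})/\sqrt2$, where the $\varepsilon_t$ are independent $\mathcal N(0,I_2)$ vectors. This process belongs to $\mathcal P_{1/2}(b)$ for every profile $b$. In the population protocol:

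(a) Every rule that uses only the last $l$ entries of the current history has excess risk at least $1/(\sqrt\pi(l+1))$.

(b) For all sufficiently large $n$, every deterministic lag $1\le l\le n/2$, and every measurable choice of empirical SPO+ minimizer, the excess risk $\mathcal E_n$ is at least $cn^{-1/2}$.

On this process, Algorithm 1 with any finitely supported profile has excess risk $O(1/n)$. Part (a) shows that this rate requires memory of order $n$. Part (b) shows that lengthening the autoregression does not achieve it.

### 4.3 Memory and Calibration

Theorem 2 uses two results that do not depend on the algorithm.

**Proposition 1 (Mixing controls memory).** Under Assumption 1, if $\beta(\tau)<1/100$, then for every $l\ge1$,
$$\operatorname{tr}(\Sigma_l-\Sigma_\infty)\le\frac{8d\cdot256^{d\tau}}l.$$

The process in Theorem 3 attains the order $1/l$.

**Proposition 2 (Calibration on any feasible region).** Let $(\mu,\Delta)$ be jointly Gaussian, with arbitrary means, and suppose $\operatorname{Cov}(\mu)\succeq\kappa I$ with $\kappa>0$. Then
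$$\mathbb E\,\ell_{\rm SPO}(\mu+\Delta,\mu)\le5D\kappa^{-1/2}\,\mathbb E\|\Delta\|^2.$$

This plays the role of the margin argument for polytopes in [4], with a constant that depends on $S$ only through its diameter.

## 5 Rates with Different Mixing

Theorems 1 and 2 give the following orders for fixed $d$, $S$ and $0<\kappa\le1/25$.

| Profile $b(k)$ | Minimax risk on $\mathcal P(b)$ | Minimax risk on $\mathcal P_\kappa(b)$ |
|---|---|---|
| finitely supported | $n^{-1/2}$ | $n^{-1}$ |
| $r^{k-1}$, $0<r<1$ | $\sqrt{(\log n)/n}$ | $(\log n)/n$ |
| $k^{-s}$, $s>0$ | $n^{-(2s+1)/(4s+4)}$ | $n^{-(2s+1)/(2s+2)}$ |
| $1/\log_2(k+1)$ | $n^{-1/4}/\sqrt{\log n}$ | $n^{-1/2}/\log n$ |

**Polynomial Mixing.** The bounds of [1] require $n=2ma+l$ and $2m\beta(a-l)<\delta$. For $b(k)=k^{-s}$ and fixed $l,\delta$, this permits $m\asymp n^{s/(s+1)}$. The third row is therefore $(mn)^{-1/4}$ and $(mn)^{-1/2}$. Both are polynomially smaller than $m^{-1/2}$, although no finite-memory model is assumed. The exponent $(2s+1)/(2s+2)$ is the familiar nonparametric exponent for smoothness $s+1/2$. Theorem 2 shows that spectral zeros do not worsen it.

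**Arbitrary Mixing.** For every profile, the two rates are $o(n^{-1/4})$ and $o(n^{-1/2})$. By the last row, no larger exponents hold for all profiles.

## 6 Conclusions and Future Directions

For the Gaussian classes studied here, the mixing profile determines the minimax rate against the full-history decision. An optimal rule uses order $n/k_n$ past costs but only order $k_n$ parameters. Fixed-memory SPO+ ties these two quantities together and can lose a factor of order $\sqrt n$. It remains open whether a polynomial-time rule, or a rule trained with SPO+ over a different class, attains the minimax rates.

## Appendix A: Memory and Calibration

**Proof of Proposition 1.** Let $T=\chi(1)^2$. The projection $P_{\ge1}-P_{\ge\tau}$ has rank at most $d(\tau-1)$, so (2) gives
$$T\le d(\tau-1)+\chi(\tau)^2\le d\tau.$$
The numbers $g_j=\log\det\Sigma_j-\log\det\Sigma_\infty$ decrease to zero. We show that each scale between $1/g_l$ and $l$ contributes a fixed amount to $T$.

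For $1\le M\le L$, define
$$Q_L=P_{[1-L,0]},\qquad\Pi_M=P_{\le0}-P_{\le-M},$$
$$U(L,M)=\operatorname{tr}\big(\Pi_M(I-Q_L)\big),\qquad\Lambda(L,M)=\sum_{j=L-M}^{L-1}g_j.$$
The projections $\Pi_M$ and $Q'=Q_L-P_{[1-L,-M]}$ both have rank $dM$, and $\Pi_MQ_L=\Pi_MQ'$.

The coordinates of $Q'y_{1-M:0}$ form a basis of the range of $Q'$, with Gram determinant $\prod_{j=L-M}^{L-1}\det\Sigma_j$. Their images under $\Pi_M$ have Gram determinant $(\det\Sigma_\infty)^M$. Hence the squared singular values $c_i\in(0,1]$ of $\Pi_M$ on this range satisfy
$$\prod_ic_i=e^{-\Lambda(L,M)},\qquad\sum_i(1-c_i)=U(L,M).$$
Consequently,
$$1-e^{-\Lambda(L,M)}\le U(L,M)\le\Lambda(L,M).\tag{3}$$
Since $\Pi_l$ and $Q_l$ have equal rank, we also have
$$U(l,l)=\operatorname{tr}Q_l-\operatorname{tr}(\Pi_lQ_l)=\operatorname{tr}(P_{\le-l}Q_l)\le T.\tag{4}$$

We may assume $g_l>0$. Put $M_i=4^i\lceil1/g_l\rceil$, and suppose $M_J\le l$. For $i\le J$ we have $\Lambda(l,M_i)\ge1$. Thus there is a largest $L_i\ge l$ with $\Lambda(L_i,M_i)\ge1$, and the $L_i$ are nondecreasing.

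For $i<J$, maximality gives
$$\Lambda(L_{i+1},M_{i+1}-1)\le\Lambda(L_{i+1}+1,M_{i+1})<1.$$
As $g_j$ is nonincreasing, it follows that $\Lambda(L_{i+1},M_i)\le M_i/(M_{i+1}-1)\le1/3$. Using $\Pi_l\succeq\Pi_{M_i}$ and (3),
$$\operatorname{tr}\big(\Pi_l(Q_{L_{i+1}}-Q_{L_i})\big)\ge U(L_i,M_i)-U(L_{i+1},M_i)\ge1-\frac1e-\frac13>\frac14.$$
The left sides sum to at most $U(l,l)$, so $J\le4T$ by (4).

Therefore $l<4^{4T+1}\lceil1/g_l\rceil$; this also holds if $M_0>l$. It follows that $\min\{1,g_l\}\le8\cdot256^T/l$. Finally, $\Sigma_l\preceq I$ gives
$$\operatorname{tr}(\Sigma_l-\Sigma_\infty)\le\operatorname{tr}(I-\Sigma_l^{-1}\Sigma_\infty)\le\min\{d,g_l\}\le d\min\{1,g_l\}.\qquad\blacksquare$$

**Proof of Proposition 2.** Write $\mu=\bar\mu+H\xi$, where $H=\operatorname{Cov}(\mu)^{1/2}$ and $\xi\sim\mathcal N(0,I)$. Write $\Delta=B\xi+\zeta$ with $\zeta$ independent of $\xi$. Condition on $\zeta$, and put
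$$s^2=\|B\|_F^2+\|\zeta\|^2=\mathbb E[\|\Delta\|^2\mid\zeta].$$
If $s>\sqrt\kappa/2$, then (1) bounds the conditional risk by $Ds\le2Ds^2/\sqrt\kappa$.

Suppose $s\le\sqrt\kappa/2$. Fix $w_0\in S$ and define
$$\xi'=\xi+H^{-1}\Delta,\qquad g(x)=(Bx+\zeta)^\top\big(w^*(\bar\mu+Hx)-w_0\big).$$
Since $B\xi'+\zeta=\Delta+BH^{-1}\Delta$, inequality (1) gives
$$\ell_{\rm SPO}(\mu+\Delta,\mu)\le g(\xi)-g(\xi')+D\|BH^{-1}\Delta\|.$$
The last term has mean at most $Ds^2/\sqrt\kappa$. Also $\mathbb Eg(\xi)^2\le D^2s^2$ and $\mathbb Eg(\xi')^2\le\frac94D^2s^2$.

Let $p,q$ be the densities of $\xi,\xi'$, and let $A=H^{-1}B$. Since $\|A\|_F\le1/2$, the power series of the logarithm gives $|\operatorname{tr}A-\log\det(I+A)|\le\|A\|_F^2$. Hence
$$\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)=\frac{\|A\|_F^2+\|H^{-1}\zeta\|^2}2+\operatorname{tr}A-\log\det(I+A)\le\frac{3s^2}{2\kappa}.$$
By Cauchy–Schwarz,
$$\Big|\int g\,(p-q)\Big|\le\Big(\frac{3s^2}{2\kappa}\Big)^{1/2}\Big(2\int g^2(p+q)\Big)^{1/2}\le\frac{4Ds^2}{\sqrt\kappa}.$$
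Add the two bounds and average over $\zeta$. $\blacksquare$

## Appendix B: The Upper Bound

Let $\Gamma=\operatorname{Cov}(y_{1:N})$, which is positive definite by Assumption 1. Because $\Gamma$ can be badly conditioned, we need a banded approximation in relative error.

**Lemma 1.** If $k\le N$ and $\chi(k)\le1/4$, then some $B\in V_{N,k}$ satisfies
$$\|\Gamma^{-1/2}(B-\Gamma)\Gamma^{-1/2}\|_F\le8\chi(k)\sqrt{N/k}.$$

**Proof.** Write $\chi=\chi(k)$. For a finitely supported array $q=(q_{st})$ of $d\times d$ blocks, define an operator on $L^2$ by
$$X(q)\zeta=\sum_{s,t}y_s^\top q_{st}\,\mathbb E[y_t\zeta].$$
If $q$ is supported on $[1,N]^2$, then $\operatorname{tr}X(q)=\operatorname{tr}(q\Gamma)$ and $\|X(q)\|_F=\|\Gamma^{1/2}q\Gamma^{1/2}\|_F$. By Hilbert space duality, it suffices to prove
$$|\operatorname{tr}X(q)|\le8\chi\sqrt{N/k}\tag{5}$$
for symmetric $q$ that annihilate $V_{N,k}$ and have $\|X(q)\|_F=1$. Annihilating $V_{N,k}$ means that
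$$\sum_tq_{t+h,t}=0\qquad\text{for }|h|<2k.\tag{6}$$

*Step 1: arrays far from the diagonal.* Let $p$ be a symmetric array supported on $[1,M]^2$, with $p_{st}=0$ for $|s-t|<2k$. Write $X(p)=W+W^*$, where $W$ contains the terms with $s\ge t+2k$. For $1\le j\le\lceil M/k\rceil$, put $E_j=P_{[1,jk]}$ and $R_j=E_j-E_{j-1}$, with $E_0=0$.

Since $R_jy_t=0$ for $1\le t\le(j-1)k$, we have $WR_j=P_{\ge jk+k}WR_j$. Therefore
$$|\operatorname{tr}(WR_j)|\le\chi\|WR_j\|_F,\qquad\|E_jWR_j\|_F\le\chi\|WR_j\|_F.$$
The $R_j$ are mutually orthogonal. The first bound thus gives $|\operatorname{tr}W|\le\chi\sqrt{\lceil M/k\rceil}\,\|W\|_F$. The second shows that $W'=\sum_jE_jWR_j$ satisfies $\|W'\|_F\le\|W\|_F/4$.

The remainder $W''=W-W'=\sum_{i>j}R_iWR_j$ is strictly block triangular, so $\|W''+W''^*\|_F=\sqrt2\|W''\|_F$. Hence
$$\|X(p)\|_F\ge\Big(\frac{3\sqrt2}4-\frac12\Big)\|W\|_F\ge\frac12\|W\|_F.$$
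We conclude that
$$|\operatorname{tr}X(p)|\le4\chi\sqrt{\lceil M/k\rceil}\,\|X(p)\|_F.\tag{7}$$

*Step 2: sums of shifts.* We adapt the classical doubling argument for variances of mixing sums. Let $X_j$ be the operator of $q$ shifted by $j$ time steps, and put $A_r=\sum_{0\le i<2^r}X_{2Ni}$. Then $A_{r+1}=A_r+A_r'$, where $A_r'$ is a shift of $A_r$.

These two self-adjoint operators involve time intervals separated by at least $N$. The corresponding projections $P,P'$ satisfy $\|PP'\|_F\le1/4$, so $\|P+P'\|\le5/4$. Since $\pm A_{r+1}\preceq\|A_r\|(P+P')$, induction gives $\|A_r\|\le(5/4)^r$. Moreover,
$$|\operatorname{tr}(A_rA_r')|\le\|A_r\|^2\|PP'\|_F^2\le\frac1{16}\Big(\frac{25}{16}\Big)^r.$$
It follows that
$$2^{-r-1}\|A_{r+1}\|_F^2\le2^{-r}\|A_r\|_F^2+\frac1{16}\Big(\frac{25}{32}\Big)^r.$$
Summing gives $\|A_r\|_F^2\le2^{r+1}$. For $M=2N\cdot2^r$, the triangle inequality over residues modulo $2N$ yields
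$$\Big\|\sum_{0\le j<M}X_j\Big\|_F\le2\sqrt{MN}.\tag{8}$$

*Step 3: cancellation near the diagonal.* Add the first $M$ shifts of $q$. By (6), all resulting blocks with $|s-t|<2k$ cancel, except near the two ends. The number and size of these exceptional blocks are bounded independently of $M$. Removing them leaves an array to which (7) applies. With (8), this gives
$$M|\operatorname{tr}X(q)|\le4\chi\sqrt{\lceil(M+N)/k\rceil}\,\big(2\sqrt{MN}+O(1)\big)+O(1).$$
Divide by $M$ and let $r\to\infty$ to obtain (5). $\blacksquare$

The next lemma replaces the total variation coupling used in blocking.

**Lemma 2.** Let $\mathbb P,\mathbb Q$ be nonsingular centered Gaussian laws with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$, where $K\ge1$. For every event $E$ and $s>0$,
$$\mathbb P(E)\le2e^{-s/(12K)}+e^s\,\mathbb Q(E).$$

**Proof.** Let $\lambda_i$ be the eigenvalues of the covariance of $\mathbb P$ relative to that of $\mathbb Q$. With $h(\lambda)=\lambda-1-\log\lambda$, we have $\sum_ih(\lambda_i)\le2K$. The inequalities
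$$h(\lambda)\ge\frac\lambda2-1,\qquad h(\lambda)\ge\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}$$
give $\lambda_i\le6K$ and $\sum_i(\lambda_i-1)^2\le24K^2$. For $a=1/(12K)$ and $L=d\mathbb P/d\mathbb Q$,
$$\log\mathbb E_{\mathbb P}L^a=-\frac12\sum_i\big[a\log\lambda_i+\log(1-a(\lambda_i-1))\big]\le\frac12\sum_i\big[a\,h(\lambda_i)+a^2(\lambda_i-1)^2\big]\le\frac16.$$
Split $E$ according to whether $L>e^s$, and apply Markov's inequality. $\blacksquare$

We will use the elementary fact that $\rho(A,B)\le2x$ whenever $\|A^{-1/2}(B-A)A^{-1/2}\|_F\le x\le1/2$.

**Lemma 3.** In Algorithm 1, suppose that $\chi(N)\le1/64$ and that some $G_0\in\mathcal G$ has $\rho(\Gamma,G_0)\le1/4$. Then $\hat\Gamma$ exists almost surely, and $\mathbb Ee^{4\rho(\hat\Gamma,\Gamma)}\le C$.

**Proof.** *Counting candidates.* Let $v=\dim V_{N,k}$, so that $v\le\nu/64$. For this count, apply a congruence taking $G_0$ to $I$. A matrix $G$ with $\rho(G,I)\le r$ satisfies $\|G-I\|_F\le e^r$ and $G\succeq e^{-r}I$. By the fact above, distinct candidates in this ball are at Frobenius distance at least $e^{-r}/16$. Comparing volumes gives
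$$\#\{G\in\mathcal G:\rho(G,G_0)\le r\}\le(1+32e^{2r})^v\le e^{v(2r+4)}.\tag{9}$$

*Independent blocks.* Let $e^{x_i}$ be the eigenvalues of $G_0^{-1}G$. The function $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at zero, so it is subadditive. Thus
$$\int\sqrt{p_Gp_{G_0}}=\prod_i\cosh(x_i/2)^{-1/2}\le\sqrt2\,e^{-\rho(G,G_0)/4}.$$
The eigenvalues $\lambda_i$ of $G_0^{-1}\Gamma$ satisfy $\sum_i(\lambda_i-1)^2\le(e^{1/4}-1)^2$. Hence
$$\int p_\Gamma^2/p_{G_0}=\prod_i\big(1-(\lambda_i-1)^2\big)^{-1/2}\le2.$$
Cauchy–Schwarz now gives $\int p_\Gamma\,(p_G/p_{G_0})^{1/4}\le2e^{-\rho(G,G_0)/8}$.

Let $E_r$ be the event that some candidate at distance at least $r$ from $G_0$ has likelihood at least that of $G_0$. Under $\mathbb Q=\mathcal N(0,\Gamma)^{\otimes\nu}$, Markov's inequality and (9) give, for $r\ge32$,
$$\mathbb Q(E_r)\le\sum_{i\ge0}e^{v(2(r+i)+6)}\big(2e^{-(r+i)/8}\big)^\nu\le2e^{-\nu r/16}.$$

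*Dependent blocks.* Let $\mathbb P$ denote the true law of the blocks. The mutual information between $Y_i$ and the preceding blocks is $-\frac12\sum_j\log(1-r_j^2)\le\chi(N)^2$, where the $r_j$ are their canonical correlations. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\nu\chi(N)^2$.

Apply Lemma 2 with $K=\nu/4096$ and $s=\nu r/32$. It gives $\mathbb P(E_r)\le4e^{-10r}$ for $r\ge32$. Each ball contains finitely many candidates, so a maximizer exists almost surely. Integrating the tail proves the moment bound. $\blacksquare$

**Proof of Theorem 2.** By the definition of $k_n$, we have $b(k)<k/\sqrt n\to0$. For large $n$, it follows that $N\ge\max\{k,3\}$ and
$$\chi(N)\le\chi(k)\le100k/\sqrt n\le1/64.$$
The error in Lemma 1 is then at most $800\sqrt{kN/n}\le1/16$. Thus $B\succ0$ and $\rho(\Gamma,B)\le1/8$. By maximality of $\mathcal G$, Lemma 3 applies. Put $r=\rho(\hat\Gamma,\Gamma)$.

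*Regression coefficients.* Let $\Gamma_j=\operatorname{Cov}(y_{1:j})$ and
$$a_j=\big\|\big(F_j(\hat\Gamma)-F_j(\Gamma)\big)\Gamma_j^{1/2}\big\|_F^2.$$
Since $\hat\Gamma\preceq e^r\Gamma$, every one-step conditional covariance under $\hat\Gamma$ is at most $e^rI$. The chain rule gives
$$\frac{e^{-r}}2\sum_{j<N}a_j\le\mathrm{KL}(p_\Gamma\|p_{\hat\Gamma})\le\frac{e^r-1-r}2.$$
Hence $\sum_{j<N}a_j\le e^{2r}$.

*Forecast error.* Let $\mathcal T=\sigma(Y_1,\dots,Y_\nu)$ and $U=\mathbb E[\Gamma^{-1/2}y'_{n-N+1:n}\mid\mathcal T]$. The training blocks end by time $n-2N$. In either protocol, therefore, $U$ is a centered Gaussian vector with $\mathbb E\|U\|^2\le\chi(N)^2\le1$, and so $\mathbb E\|U\|^4\le3$.

The whitened window $\Gamma^{-1/2}y'_{n-N+1:n}$ has conditional covariance at most $I$. Thus
$$\mathbb E\big[\|(F_j(\hat\Gamma)-F_j(\Gamma))y'_{n-j+1:n}\|^2\mid\mathcal T\big]\le a_j(1+\|U\|^2).$$
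Also $\mathbb E\|F_j(\Gamma)y'_{n-j+1:n}-\mu\|^2=\operatorname{tr}(\Sigma_j-\Sigma_\infty)$. The algorithm averages at least $N/3$ forecasts, so convexity gives
$$\mathbb E\|\hat y-\mu\|^2\le\frac6N\,\mathbb E\big[e^{2r}(1+\|U\|^2)\big]+2\operatorname{tr}(\Sigma_{\lceil N/2\rceil}-\Sigma_\infty)\le\frac{C(d,b)}N.$$
The last step uses Cauchy–Schwarz, Lemma 3 and Proposition 1. Since $1/N\le Cd^2k_n/n$, the first claim follows. Inequality (1) gives the second.

*Fast rate.* Given $\mathcal T$, the pair $(\mu,\hat y-\mu)$ is jointly Gaussian. In either protocol, $\mathbb E[\mu\mid\mathcal T]=\mathbb E[y'_{n+1}\mid\mathcal T]$ has covariance at most $\chi(N)^2I$. On $\mathcal P_\kappa(b)$, it follows that $\operatorname{Cov}(\mu\mid\mathcal T)\succeq(\kappa/2)I$ for large $n$. Apply Proposition 2 conditionally on $\mathcal T$ and take expectations. $\blacksquare$

## Appendix C: The Minimax Lower Bound

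**Proof of Theorem 1.** We use Le Cam's two-point method inside a Gaussian prior, with a perturbation chosen according to the current history.

*Step 1: the processes.* For large $n$ we have $k_n\ge2$. Put $k=k_n-1$ and $\gamma=1/150$. Choose a unit vector $u$ along a diameter of $S$, and a unit vector $u'\perp u$.

Let the $\varepsilon_t$ be independent $\mathcal N(0,I)$ vectors. Put $e_t=u'^\top\varepsilon_t$ and $Z_t=(e_{t-1},\dots,e_{t-k})$. For $\theta\in\mathbb R^k$, define
$$v_t=\varepsilon_t+(\theta^\top Z_t)u,\qquad y_t=\tfrac12(v_t+av_{t-1}).$$
We take $a=0$ for the first bound and $a=1/2$ for the second. Let $\Theta=\{\theta:\|\theta\|\le\gamma\sqrt{k/n}\}$.

For $\theta\in\Theta$, we have $\|\theta\|_1\le\gamma k/\sqrt n\le\gamma b(k_n)\le\gamma$. Writing $\theta(z)=\sum_j\theta_jz^j$, the transfer function and its inverse are
$$\tfrac12(1+az)\big(I+\theta(z)uu'^\top\big),\qquad2(1+az)^{-1}\big(I-\theta(z)uu'^\top\big).$$
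Both are analytic on the closed unit disc, so the innovation is $\varepsilon_t/2$. On the unit circle, the singular values of the transfer function lie in $[1/5,1]$. All block covariance matrices therefore have eigenvalues in $[1/25,1]$, and Assumption 1 holds.

If $a=1/2$, the lag-one coefficient $(aI+\theta_1uu'^\top)/2$ has singular values at least $1/5$. Hence $\Sigma_0-\Sigma_\infty\succeq I/25$.

The autocovariances $C_j$ vanish for $j>k+1=k_n$, so $\beta(j)=0$ for these $j$. When $\theta=0$, they vanish for $j\ge2$. The spectral densities at $\theta$ and at $0$ differ by at most $2|\theta(z)|$ in Frobenius norm. Parseval's identity gives $\sum_{j\ge2}\|C_j\|_F^2\le4\|\theta\|^2$. By (2),
$$\beta(2)\le3\chi(2)\le75\Big(\sum_{j=2}^{k+1}(j-1)\|C_j\|_F^2\Big)^{1/2}\le150\sqrt k\,\|\theta\|\le b(k_n).$$
By monotonicity of $\beta$ and $b$, the process lies in the required class for every $\theta\in\Theta$.

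*Step 2: two overlapping experiments.* Reveal to the rule the components of all $\varepsilon_t$ orthogonal to $u$, for each trajectory in the protocol. Call this information $\mathcal Z$. Also reveal $x_t=u^\top v_t$ for $0\le t\le n$ in each trajectory. These variables determine the original observations. Given $\theta$ and $\mathcal Z$, the $x_t$ are independent with laws $\mathcal N(\theta^\top Z_t,1)$.

In the current trajectory, write $Z=Z_{n+1}$, $\tilde Z=Z_n$, $x=x_n$ and $\omega=a(I-uu^\top)\varepsilon_n$. Let $X$ collect the other revealed $x_t$, of which there are at most $2n+1$. Then
$$2\mu=(ax+\theta^\top Z)u+\omega.$$

Give $\theta$ the prior $\mathcal N(0,\sigma^2I_k)$, where $\sigma=\gamma/(K\sqrt n)$ and $K$ is a large absolute constant. Put
$$\delta=\sigma Z/\sqrt k,\qquad h=\delta^\top Z.$$
Let $\mathbb Q_0$ be the law of $(\mathcal Z,\theta,X)$, with conditional density $q(\theta,X\mid\mathcal Z)$. Let $\mathbb Q_1$ have the same law of $\mathcal Z$ and conditional density $q(\theta+\delta,X\mid\mathcal Z)$.

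For $t\le n$, in either trajectory, $Z^\top Z_t$ is a sum of $k$ orthonormal products of Gaussian variables. Thus $\mathbb E(\delta^\top Z_t)^2=\sigma^2$, and
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\tfrac12+\tfrac12(2n+1)\sigma^2\le1.$$

Let $\mathcal A$ be the event that all of the following hold:

1. $k/2\le\|Z\|^2\le2k$ and $-2h/3\le\theta^\top Z\le-h/3$;
2. $\theta$ and $\theta+\delta$ lie in $\Theta$;
3. $\|\omega\|\le R/4$;
4. $|\theta^\top\tilde Z|\le1$ and $|(\theta+\delta)^\top\tilde Z|\le1$.

Given $Z$, the variable $\theta^\top Z/(\sigma\|Z\|)$ is standard normal, and $h/(\sigma\|Z\|)=\|Z\|/\sqrt k$. Condition 1 therefore has probability at least $2p$ for an absolute $p>0$.

Under condition 1, condition 2 follows from $\|\theta\|\le(K-2)\sigma\sqrt k$, which fails with probability at most $(K-2)^{-2}$. Condition 3 fails with probability at most $4d/R^2$, and condition 4 with probability $O(k/n)$. Choosing $K$, $R=R(d)$ and $n$ large gives $\mathbb Q_0(\mathcal A)\ge p$. On $\mathcal A$,
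$$c\sqrt{k_n/n}\le h\le1.$$

The positive part of $\log(d\mathbb Q_0/d\mathbb Q_1)$ has $\mathbb Q_0$-mean at most $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)+1\le2$. Markov's inequality yields
$$\int_{\mathcal A}\min\{d\mathbb Q_0,d\mathbb Q_1\}\ge\frac p2e^{-4/p}.\tag{10}$$

*Step 3: the decision loss.* Define the concave function $\varphi(s)=\min_{w\in S}(su+\omega)^\top w$. For any decision, the sum of its regrets against $su+\omega$ and $(s+h)u+\omega$ is at least
$$\Psi(s)=2\varphi(s+h/2)-\varphi(s)-\varphi(s+h)\ge0.$$
The worst-case risk is at least the prior integral of the risk over $\Theta$. Write this integral twice, and substitute $\theta+\delta$ for $\theta$ in the second copy while holding $\mathcal Z$ fixed. On $\mathcal A$, both conditional densities of $x$ are at least $c(d)$ for $|x|\le2R+4$. Hence
$$\sup_{\theta\in\Theta}\mathcal E_n\ge c(d)\int_{\mathcal A}\Big[\int_{|x|\le2R+4}\Psi(ax+\theta^\top Z)\,dx\Big]\min\{d\mathbb Q_0,d\mathbb Q_1\}.\tag{11}$$

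If $a=0$, then $\omega=0$ and $\varphi(s)$ is a linear function minus $D|s|/2$. Condition 1 gives $\Psi(\theta^\top Z)\ge Dh/3$.

If $a=1/2$, condition 3 implies that the slopes of $\varphi$ at $R$ are at most $\min_{w\in S}u^\top w+D/4$. Its slopes at $-R$ are at least $\max_{w\in S}u^\top w-D/4$. The measure $-\varphi''$ therefore has mass at least $D/2$ on $[-R,R]$. The function $\Psi$ is the convolution of this measure with a tent of width $h$ and area $h^2/4$. Thus
$$\int_{|s|\le R+1}\Psi(s)\,ds\ge Dh^2/8,$$
and the inner integral in (11) is at least this large.

Combining each case with (10) and (11) proves the two bounds. $\blacksquare$

## Appendix D: The Lower Bound for Fixed-Memory SPO+

**Proof of Theorem 3(a).** In each coordinate, the linear combinations of $y_{t-1},\dots,y_{t-l}$ are exactly the combinations of $\varepsilon_{t-1},\dots,\varepsilon_{t-l-1}$ whose coefficients sum to zero. Therefore
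$$\mathbb E[y_t\mid y_{t-l:t-1}]=-\frac1{\sqrt2}\Big(\varepsilon_{t-1}-\frac1{l+1}\sum_{j=1}^{l+1}\varepsilon_{t-j}\Big).$$
The full-history mean is $-\varepsilon_{t-1}/\sqrt2$. Thus $\Sigma_0=I$, $\Sigma_\infty=I/2$ and $\beta(2)=0$, which proves membership in $\mathcal P_{1/2}(b)$.

The optimal expected cost on the square is minus the expected $\ell_1$ norm of the conditional mean. The excess risk with memory $l$ is consequently at least
$$\frac2{\sqrt\pi}\Big(1-\sqrt{\frac l{l+1}}\Big)\ge\frac1{\sqrt\pi(l+1)}.\qquad\blacksquare$$

**Proof of Theorem 3(b).** By part (a), we may assume $K\sqrt n\le l\le n/2$, for a large absolute constant $K$ chosen last. We show that, with constant probability, fitting noise gives a smaller training loss than any accurate predictor has.

*Step 1: the objective.* On the square, the SPO+ objective separates by coordinate. We study the first coordinate. Write $\varepsilon_t=(\xi_t,e_t)$, $x_t=\xi_t-\xi_{t-1}$ and
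$$W_t=(\xi_{t-1},\dots,\xi_{t-l-1},e_{t-1},\dots,e_{t-l-1}).$$
The first coordinate of $2\sqrt2\,\hat y_t$ is $\theta^\top W_t$. Here $\theta$ ranges over the space $\mathcal K$ of vectors whose two halves each sum to zero. Up to a positive factor, the objective is
$$L(\theta)=2\sum_{t=l+1}^n\big(|x_t|-\operatorname{sign}(x_t)\,\theta^\top W_t\big)_+.$$
We use this formula for all $\theta\in\mathbb R^{2l+2}$. The full-history mean corresponds to $\theta^\circ=(-2,0,\dots,0)$. For $\theta\ne0$, the excess population risk in the first coordinate equals
$$\big(1-\cos\angle(\theta,\theta^\circ)\big)/\sqrt\pi.\tag{12}$$

Put $z_t=\xi_t+\xi_{t-1}$ and
$$\psi_t=\operatorname{sign}(z_t)+\operatorname{sign}(x_t)=2\operatorname{sign}(\xi_t)\mathbf 1\{|\xi_t|>|\xi_{t-1}|\},\qquad G=\sum_t\psi_tW_t.$$
The $\psi_t$ are martingale differences with $|\psi_t|\le2$ and $\mathbb E\psi_t^2=2$. Hence $\mathbb E(G^\top\delta)^2\le4n\|\delta\|^2$ for deterministic $\delta$. Direct expansion gives
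$$L(\theta^\circ+\delta)-L(\theta^\circ)=-G^\top\delta+R(\delta),\qquad0\le R(\delta)\le2\sum_t\big(|\delta^\top W_t|-|z_t|\big)_+.\tag{13}$$

*Step 2: a predictor that fits noise.* Let $\Pi$ project onto the vectors of $\mathcal K$ supported on the second half. It has rank $l$. Since $(e_t)$ is independent of $\xi=(\xi_t)$,
$$\mathbb E\|\Pi G\|^2=2(n-l)l\ge nl.$$
Given $\xi$, the vector $\Pi G$ is centered Gaussian with second moment at most $8nl$. Thus $\mathbb E\|\Pi G\|^4\le192n^2l^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(\|\Pi G\|^2\ge nl/2\big)\ge p:=1/768.\tag{14}$$

Let $\delta_0$ have entries $2/(l+1)$ in its first half and zero in its second. Let $\delta_1=\lambda\Pi G/n$, where $\lambda>0$ is a small constant. Then $\theta'=\theta^\circ+\delta_0+\delta_1$ lies in $\mathcal K$.

Given the past, $z_t$ has a bounded density. Since $\|\delta_0\|^2=4/(l+1)$,
$$\mathbb E\big(|\delta_0^\top W_t|-|z_t|/2\big)_+\le C\,\mathbb E(\delta_0^\top W_t)^2\le C/l.$$

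Given $\xi$, the variable $(\Pi G)^\top W_t$ is a quadratic form in independent standard Gaussians. Its matrix has Frobenius norm at most $\sqrt{8nl}$. Its mean has absolute value at most $4(l+1)$, because
$$\mathbb E[W_s^\top\Pi W_t]=(l+1)\mathbf 1\{s=t\}-\frac{(l+1-|s-t|)_+}{l+1}.$$
The fourth-moment bound for Gaussian quadratic forms gives $\mathbb E[(\delta_1^\top W_t)^4\mid\xi]\le Cr^4$, where $r=\lambda\sqrt{l/n}$. Therefore
$$\mathbb E\big(|\delta_1^\top W_t|-|z_t|/2\big)_+\le C\,\mathbb E\min\{r,r^4/|z_t|^3\}\le Cr^2.$$

These estimates and $l\ge K\sqrt n$ imply
$$\mathbb E\big[R(\delta_0+\delta_1)+|G^\top\delta_0|\big]\le C\big(\lambda^2l+n/l+\sqrt{n/l}\big)\le C(\lambda^2+K^{-1})\,l.$$
Fix $\lambda$ small, and then take $K$ large. By (13), (14) and Markov's inequality, with probability at least $p/2$,
$$L(\theta')\le L(\theta^\circ)-\lambda l/4.\tag{15}$$

*Step 3: accurate predictors have larger loss.* There is an absolute $B\ge1$ such that, for large $n$, the following hold together with probability at least $1-p/4$:
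$$|G^\top\theta^\circ|\le B\sqrt n,\qquad\|G\|\le B\sqrt{nl},\qquad L(0)\le Bn,$$
$$\Big\|\sum_tW_tW_t^\top\Big\|\le Bn^{3/2},\qquad\sum_t\big(-\operatorname{sign}(x_t)\,W_t^\top\theta^\circ\big)_+\ge n/B.$$
The first three follow from Markov's inequality. So does the fourth: each off-diagonal entry is a sum of orthonormal variables, and hence
$$\mathbb E\Big\|\sum_tW_tW_t^\top\Big\|_F^2\le C(ln^2+l^2n)\le Cn^3.$$
The fifth follows from Chebyshev's inequality for a stationary 1-dependent sequence with positive mean.

Put $\eta=n^{-1/4}/(2B^{3/2})$ and consider the cone
$$\mathcal C=\{\alpha\theta^\circ+\delta:\alpha\ge0,\ \|\delta\|\le\alpha\eta\}.$$
Suppose that the five bounds and (15) hold, and that a minimizer $\hat\theta=\alpha\theta^\circ+\delta$ lies in $\mathcal C$. Then
$$Bn\ge L(0)\ge L(\hat\theta)\ge\frac{2\alpha n}B-2\sum_t|\delta^\top W_t|\ge\frac{2\alpha n}B-2\alpha\eta\sqrt B\,n^{5/4}=\frac{\alpha n}B.$$
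Thus $\alpha\le B^2$. By (13) and $l\ge K\sqrt n$,
$$L(\hat\theta)-L(\theta^\circ)\ge-B^3\big(\sqrt n+\eta\sqrt{nl}\big)\ge-B^3\big(K^{-1}+K^{-1/2}\big)\,l.$$
For large $K$, this contradicts (15).

With probability at least $p/4$, therefore, every minimizer lies outside $\mathcal C$. The cone contains $0$ and has half-angle $\arcsin(\eta/2)$. By (12), each such minimizer has excess risk at least $\eta^2/(8\sqrt\pi)$ in the first coordinate. The second coordinate contributes a nonnegative amount, so
$$\mathcal E_n\ge\frac{p\,\eta^2}{32\sqrt\pi}\ge cn^{-1/2}.\qquad\blacksquare$$

## Appendix E: Discussion of the Limitations

The results concern centered, jointly Gaussian processes and expected risk. They do not cover the nonlinear observation model in the experiments of [1]. The rates are sharp in $n$ for a fixed dimension and profile, but we do not claim sharp constants. In particular, the constant in Proposition 1, which enters Theorem 2, is exponential in $d\tau$.

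Algorithm 1 needs to know the profile, and we give no efficient implementation. Theorem 1 is a lower bound over mixing classes; faster rates may hold when a fixed parametric model is known to be correct. Theorem 3(b) concerns exact, unregularized SPO+ minimizers with a deterministic lag. That lag may depend on $n$ and on the true process, but lags selected from the sample are not covered.
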